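\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}
\newcommand{\prox}[1]{\mathrm{prox}_{#1}}
\newcommand{\dist}{\operatorname{dist}}
\setlist[itemize]{label=$\triangleright$,leftmargin=*,itemsep=0pt,topsep=2pt}

\title{A Short Convergence Proof for\\ Stochastic Composite Frank-Wolfe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic homotopy conditional gradient method of Locatello, Yurtsever, Fercoq and Cevher solves composite convex problems with one sample and one linear minimization per iteration. Its expected objective residual is $\mathcal{O}(k^{-1/3})$, and under affine constraints its expected feasibility gap is $\mathcal{O}(k^{-5/12})$. The known analysis relies on a collection of results about Nesterov smoothing. In this work, we give a short self-contained proof that uses no smoothing theory. We keep the proximal point as a second variable and compare each new iterate with a single convex combination of the previous one and the solution. The algorithm, its parameters and the assumptions are unchanged. We correct a misprint in the original constant, and our bounds are smaller than the corrected ones.
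\end{abstract}

\section{Introduction}

Our subject is the stochastic composite problem studied by Locatello et al.\ \cite{LYFC}:
\begin{equation}\label{eqn:P}\tag{P}
\underset{x\in\X}{\text{minimize}}\quad F(x):=f(x)+g(Ax),
\qquad\text{where}\quad f(x):=\bbE_\Omega f(x,\omega).
\end{equation}
Its ingredients are:
\begin{itemize}
\item a compact convex set $\X\subset\R^n$ of diameter $D$,
\item a random variable $\Omega$, with realizations $\omega$, such that $f$ is convex and $L_f$-smooth on $\X$,
\item a linear map $A:\R^n\to\R^d$,
\item a proper closed convex function $g:\R^d\to\R\cup\{+\infty\}$.
\end{itemize}
The guarantees concern two kinds of $g$:\\
(i) an $L_g$-Lipschitz continuous regularizer;\\
(ii) the indicator function of a closed convex set $\K$, which encodes the constraint $Ax\in\K$.

The main result of \cite{LYFC}, its Theorems~1 and~2, gives the rate of the Stochastic Homotopy Conditional Gradient Method (SHCGM) in these two cases. This paper contributes the following:
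\begin{itemize}
\item We prove both theorems from three short lemmas. The proof involves no Fenchel conjugate and no smoothed version of $g$.
\item We obtain explicit constants that imply those of \cite{LYFC}, once a misprinted $\beta_0\norm{A}^2$ is read as $\norm{A}^2/\beta_0$. Here $\beta_0$ is the initial smoothing parameter.
\item We show that this correction is necessary. The bounds as printed follow from ours when $\beta_0\ge 0.28$, but they are false for small $\beta_0$.
\end{itemize}
The complete proof is Appendix~\ref{sec:proof}.

\subsection{Motivation: Homotopy without Smoothing}

SHCGM is usually viewed as a conditional gradient method (CGM) for $f+g_{\beta_k}\circ A$, where $g_\beta$ is a smooth approximation of $g$ and $\beta_k\to0$. This objective changes at every iteration. The analysis therefore needs an inequality for the growth of $g_\beta$ as $\beta$ decreases, and a strengthened convexity inequality to cancel that growth. It also needs the smoothness of $g_\beta$ and a way to return from $g_\beta$ to $g$.

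We work instead with the explicit penalty function
\begin{equation}\label{eqn:Psi}
\Psi_k(x,p):=f(x)+g(p)+\frac{1}{2\beta_k}\norm{Ax-p}^2 .
\end{equation}
Let $x^\star$ be a solution, and move a pair $(x,p)$ a fraction $\eta$ of the way to $(x^\star,Ax^\star)$. The residual $Ax-p$ is multiplied by $1-\eta$, so its square is multiplied by $(1-\eta)^2$. One factor gives the usual CGM contraction. \emph{The other pays for the decrease of $\beta_k$.} An iteration of SHCGM is as good as this ideal move, up to a curvature term and the gradient error.

\subsection{Notation and Preliminaries}

Norms are Euclidean, and $\norm{A}$ is the operator norm. The symbol $\bbE$ averages over all samples drawn by the algorithm.

\textbf{Solution.} We fix a minimizer $x^\star$ of \eqref{eqn:P}, and put $F^\star:=F(x^\star)<\infty$ and $f^\star:=f(x^\star)$.

\textbf{Stochastic first-order oracle.} The samples $\omega_1,\omega_2,\ldots$ are independent copies of $\Omega$, and the stochastic gradients are unbiased: $\bbE_\Omega\nabla f(x,\omega)=\nabla f(x)$.

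\textbf{Smoothness.} A function $h$ is $L$-smooth on $\X$ when $\nabla h$ is $L$-Lipschitz there. In that case
\begin{equation}\label{eqn:descent}
h(x')\le h(x)+\ip{\nabla h(x)}{x'-x}+\tfrac{L}{2}\norm{x'-x}^2,\qquad\forall x,x'\in\X .
\end{equation}

\textbf{Proximal operator.} The point $p=\prox{\beta g}(z)$ is the minimizer of $g+\frac1{2\beta}\norm{z-\cdot\,}^2$. Its optimality condition is
\begin{equation}\label{eqn:prox}
\beta^{-1}(z-p)\in\partial g(p).
\end{equation}

\section{Stochastic Homotopy CGM}

Algorithm~\ref{alg} is the method of \cite{LYFC}. We have only given the proximal point a name, $p_k$. Ties in the linear minimization oracle (\textit{lmo}) may be broken by any measurable rule.

\begin{algorithm}[ht]
\caption{SHCGM \cite{LYFC}}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $x_1\in\X$, $\beta_0>0$, $d_0=0$
\FOR{$k=1,2,\ldots$}
\STATE $\eta_k=9/(k+8)$, \quad $\beta_k=\beta_0/(k+8)^{1/2}$, \quad $\rho_k=4/(k+7)^{2/3}$
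\STATE $d_k=(1-\rho_k)d_{k-1}+\rho_k\nabla f(x_k,\omega_k)$
\STATE $p_k=\prox{\beta_kg}(Ax_k)$
\STATE $v_k=d_k+\beta_k^{-1}A^\top(Ax_k-p_k)$
\STATE $s_k\in\arg\min_{x\in\X}\ip{v_k}{x}$
\STATE $x_{k+1}=x_k+\eta_k(s_k-x_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We express the guarantees through the sequence
\begin{equation}\label{eqn:eps}
\varepsilon_k:=\frac{6\sigma D+9L_fD^2}{(k+8)^{1/3}}+\frac{9D^2\norm{A}^2}{\beta_0(k+8)^{1/2}},
\end{equation}
where $\sigma$ is the noise level defined next. To match \cite{LYFC}, we also state them with the constant
\begin{equation}\label{eqn:C}
C:=\frac{81}{2}D^2\Big(L_f+\frac{\norm{A}^2}{\beta_0}\Big)+36\sigma D+27\sqrt3\,L_fD^2 .
\end{equation}
A term-by-term comparison gives $\varepsilon_k\le 9^{1/3}C/(k+8)^{1/3}$. Each bound below that involves $C$ follows by substituting this inequality.

\medskip
\noindent\textbf{Assumption (Bounded variance).} For every $x\in\X$,
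\[
\bbE_\Omega\norm{\nabla f(x,\omega)-\nabla f(x)}^2\le\sigma^2<\infty .
\]

\begin{theorem}[Lipschitz-continuous regularizer]\label{thm:lip}
Let $g$ be $L_g$-Lipschitz continuous. For every $k\ge1$, the iterates of Algorithm~\ref{alg} obey
\[
\bbE F(x_{k+1})-F^\star\;\le\;\varepsilon_k+\frac{\beta_kL_g^2}{2}
\;\le\;\frac{9^{1/3}C}{(k+8)^{1/3}}+\frac{\beta_0L_g^2}{2\sqrt{k+8}} .
\]
\end{theorem}

\noindent\textit{Proof sketch.} We track $\Delta_k:=\Psi_k(x_{k+1},p_k)-F^\star$.\\
(i) Comparison with the ideal move bounds $\Delta_k$ by a convex combination of $\Delta_{k-1}$ and an error term (Lemma~\ref{lem:step}).\\
(ii) A sequence with such a recursion stays below twice its error term (Lemma~\ref{lem:avg}).\\
(iii) Applying this to the mean squared error of $d_k$ (Lemma~\ref{lem:grad}), and then to $\bbE\Delta_k$, gives $\bbE\Delta_k\le\varepsilon_k$ (Theorem~\ref{thm:gap}).\\
(iv) Lipschitz continuity lets us replace $g(p_k)$ by $g(Ax_{k+1})$.\hfill$\square$

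\medskip
\noindent\textbf{Assumption (Strong duality).} In case (ii) we assume, as in \cite{LYFC}, that the dual problem has a solution $y^\star$ and that there is no duality gap. That is,
\begin{equation}\label{eqn:dual}
f^\star\le f(x)+\ip{y^\star}{Ax-p},\qquad\forall x\in\X,\ \forall p\in\K .
\end{equation}

\begin{theorem}[Affine constraints]\label{thm:ind}
Let $g$ be the indicator function of $\K$, and let strong duality hold. For every $k\ge1$, the iterates of Algorithm~\ref{alg} obey
\begin{align*}
\bbE f(x_{k+1})-f^\star&\;\ge\;-\norm{y^\star}\,\bbE\dist(Ax_{k+1},\K),\\
\bbE f(x_{k+1})-f^\star&\;\le\;\varepsilon_k\;\le\;\frac{9^{1/3}C}{(k+8)^{1/3}},\\
\bbE\dist(Ax_{k+1},\K)&\;\le\;2\beta_k\norm{y^\star}+\sqrt{2\beta_k\varepsilon_k}
\;\le\;\frac{2\beta_0\norm{y^\star}}{\sqrt{k+8}}+\frac{\sqrt{2\cdot9^{1/3}C\beta_0}}{(k+8)^{5/12}} .
\end{align*}
\end{theorem}

\noindent\textit{Proof sketch.} Steps (i)--(iii) do not depend on the kind of $g$. Since $p_k\in\K$, the penalty in $\Delta_k$ controls the squared distance to $\K$. With \eqref{eqn:dual}, this gives a quadratic inequality for the feasibility gap.\hfill$\square$

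\medskip
\noindent\textbf{Remark (Comparison to the original statements).} The bounds involving $C$ differ from those printed in \cite{LYFC} in two places.
\begin{itemize}
\item The last term of our feasibility bound is half as large.
\item The constant in \cite{LYFC} has $\beta_0\norm{A}^2$ where \eqref{eqn:C} has $\norm{A}^2/\beta_0$. This comes from a slip in the proof of Theorem~9 there, which substitutes $\beta_0\sqrt{k+8}$ for $1/\beta_k$. The deterministic bound in \cite[Theorem~3.1]{YFLC} has the correct form. Appendix~\ref{sec:constant} derives the printed version for $\beta_0\ge0.28$ and refutes it for $\beta_0=1/200$.
\end{itemize}

\noindent\textbf{Remark (Inexact oracles).} An additive error in the \textit{lmo} changes one line of the proof, see Appendix~\ref{sec:inexact}. The supplement of \cite{LYFC} also treats multiplicative errors, with modified parameter schedules. We do not revisit that variant.

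\section{Related Works}

CGM originates with Frank and Wolfe \cite{FW}, and Jaggi \cite{Jaggi} gives its standard modern analysis. Lan \cite{Lan} and Argyriou et al.\ \cite{ASS} combined it with smoothing \cite{Nesterov} for Lipschitz continuous terms. Yurtsever et al.\ \cite{YFLC} added indicator functions. Our last step, from the penalized gap to the feasibility gap, is the one used in \cite{YFLC,LYFC}, which builds on Tran-Dinh et al.\ \cite{TFC}.

The estimator $d_k$ and the recursion for its mean squared error are due to Mokhtari et al.\ \cite{MHK}. Lemma~\ref{lem:grad} is a condensed form of their argument. Lemma~\ref{lem:avg} is an elementary relative of Chung's lemma \cite{Chung}, stated so that it solves both of our recursions.

Later analyses of stochastic homotopy CGM keep the smoothed objective of \cite{LYFC}. Vladarean et al.\ \cite{VAHC} treat stochastic constraints, and Dresdner et al.\ \cite{DVRLCY} obtain faster rates for finite sums with a different estimator. Lemma~4.1 of \cite{DVRLCY} isolates the smoothed-gap recursion common to these papers. Our Lemma~\ref{lem:step} has the same shape, and the simplification lies in the quantity it tracks and in its proof. The recent non-convex analysis of Silveti-Falls et al.\ \cite{SMW} also goes through estimates for $g_\beta$ and its variation in $\beta$.

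The penalty \eqref{eqn:Psi} is classical, and minimizing it over $p$ returns the smoothed objective. Tran-Dinh \cite{TranDinh} uses such penalties with homotopy in accelerated proximal methods. Silveti-Falls et al.\ \cite{SMF} use one to derive an augmented Lagrangian CGM. Closest to our viewpoint are Zhang et al.\ \cite{ZZP}, who analyze a deterministic method that alternates proximal-gradient and CGM steps on a two-block penalty. They allow more general linear couplings, but they assume that both blocks have bounded domains, and they control a cross term by Abel summation.

Comparing an iterate with $(1-\eta)x_k+\eta x^\star$ is a standard device for accelerated methods, see Tseng \cite{Tseng}. Richt\'arik and Tovmasyan \cite{RT} recently organized the smooth deterministic CGM analysis around a comparison inequality. Our inequality \eqref{eqn:contract} is related to the well-known joint convexity of $g_\beta(z)$ in $(z,\beta)$.

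What we add is the observation that this comparison, made on the pair $(x,p)$, removes all of the smoothing calculus from the analysis of SHCGM. We are not aware of an earlier proof along these lines. Table~\ref{table} shows what is saved.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.22\textwidth}p{0.38\textwidth}p{0.29\textwidth}}
\toprule
Task & In \cite{LYFC} & Here\\
\midrule
Descent step & Conjugate $g^*$, smoothness of $g_\beta$, Moreau decomposition & The penalty is quadratic in $x$\\[2pt]
Decreasing $\beta_k$ & Two inequalities imported from \cite{TFC} & The spare factor $1-\eta_k$\\[2pt]
Gradient error & A lemma imported from \cite{MHK} & Proved in Lemma~\ref{lem:grad}\\[2pt]
Solving the recursions & A second lemma from \cite{MHK}, and a separate induction & Lemma~\ref{lem:avg}, used twice\\[2pt]
Returning to $g$ & Envelope bound \cite{Nesterov}, boundedness of $\operatorname{dom}g^*$ \cite{DFTJ} & Definition of $L_g$\\
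\bottomrule
\end{tabular}
\caption{Ingredients of the original proof and of the present one.}\label{table}
\end{table}

\section{Conclusions}

The rates of SHCGM follow from the joint convexity of a quadratic penalty and one scalar induction. The homotopy enters the one-step inequality only through the condition $(1-\eta_k)\beta_{k-1}\le\beta_k$. That inequality holds on every sample path and for an arbitrary vector $d_k$, so it can be reused with other estimators of $\nabla f$.

\clearpage
\appendix

\section{Convergence Rate}\label{sec:proof}

Recall that $\Psi_k(x,p)=f(x)+g(p)+\frac1{2\beta_k}\norm{Ax-p}^2$, and write
\[
\Delta_k=\Psi_k(x_{k+1},p_k)-F^\star,\qquad e_k=d_k-\nabla f(x_k),\qquad L_k=L_f+\norm{A}^2/\beta_k .
\]
Each $\Delta_k$ is a bounded random variable in cases (i) and (ii), because $\X$ is compact and the proximal map is continuous. Since $\eta_1=\rho_1=1$, terms with index $k-1$ have coefficient zero when $k=1$, and are then omitted.

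\begin{lemma}[One step]\label{lem:step}
For every $k\ge1$,
\[
\Delta_k\le(1-\eta_k)\Delta_{k-1}+\eta_k\Big(D\norm{e_k}+\tfrac12\eta_kL_kD^2\Big).
\]
\end{lemma}

\begin{proof}
Put $(\bar x,\bar p)=(1-\eta_k)(x_k,p_{k-1})+\eta_k(x^\star,Ax^\star)$. Then $A\bar x-\bar p=(1-\eta_k)(Ax_k-p_{k-1})$. For $k\ge2$ we have $1-\eta_k\le\frac{k+7}{k+8}\le\beta_k/\beta_{k-1}$, and hence $(1-\eta_k)^2/\beta_k\le(1-\eta_k)/\beta_{k-1}$. With the convexity of $f$ and $g$, this gives
\begin{equation}\label{eqn:contract}
\Psi_k(\bar x,\bar p)\le(1-\eta_k)\Psi_{k-1}(x_k,p_{k-1})+\eta_kF^\star=F^\star+(1-\eta_k)\Delta_{k-1}.
\end{equation}

The function $\Psi_k(\cdot,p_k)$ is $L_k$-smooth, and its gradient at $x_k$ is $w=v_k-e_k$. Moreover, $(w,0)$ is a subgradient of the jointly convex function $\Psi_k$ at $(x_k,p_k)$: the $p$-gradient of the penalty is $-\beta_k^{-1}(Ax_k-p_k)$, which cancels the subgradient of $g$ in \eqref{eqn:prox}. Using \eqref{eqn:descent} and then the subgradient inequality at $(\bar x,\bar p)$,
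\begin{align}
\Psi_k(x_{k+1},p_k)
&\le\Psi_k(x_k,p_k)+\ip{w}{x_{k+1}-x_k}+\tfrac12\eta_k^2L_kD^2\nonumber\\
&\le\Psi_k(\bar x,\bar p)+\ip{w}{x_{k+1}-\bar x}+\tfrac12\eta_k^2L_kD^2.\label{eqn:compare}
\end{align}
Now $x_{k+1}-\bar x=\eta_k(s_k-x^\star)$, and $\ip{v_k}{s_k-x^\star}\le0$ by the choice of $s_k$. So the inner product in \eqref{eqn:compare} is at most $\eta_kD\norm{e_k}$. Inserting \eqref{eqn:contract} finishes the proof.
\end{proof}

\begin{lemma}[Averaging]\label{lem:avg}
Let $\frac{2}{k+1}\le\theta_k\le1$ and $b_k\ge0$, with $kb_k$ nondecreasing. If real numbers $a_k$ satisfy $a_k\le(1-\theta_k)a_{k-1}+\theta_kb_k$ for all $k\ge1$, then $a_k\le2b_k$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Since $\theta_1=1$, we have $a_1\le b_1$. For $k\ge2$, induction gives $a_{k-1}\le2b_{k-1}\le2(1+\frac1{k-1})b_k$. Also $\frac{2(1-\theta_k)}{k-1}\le\frac2{k+1}\le\theta_k$. Therefore $a_k\le\big(2(1-\theta_k)+\theta_k\big)b_k+\theta_kb_k=2b_k$.
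\end{proof}

Both $\eta_k$ and $\rho_k=(\frac8{k+7})^{2/3}$ lie in $[\frac8{k+7},1]\subset[\frac2{k+1},1]$, so either can serve as $\theta_k$. The sequences $k\rho_k$ and $k\varepsilon_k$ are nondecreasing, as is $k/(k+c)^\alpha$ for any $c\ge0$ and $0\le\alpha\le1$.

\begin{lemma}[Gradient error]\label{lem:grad}
Let $S=\sigma+\frac98L_fD$. For every $k\ge1$, we have $\bbE\norm{e_k}\le3S/(k+8)^{1/3}$.
\end{lemma}

\begin{proof}
Write $u_k=\nabla f(x_{k-1})-\nabla f(x_k)$ and $\xi_k=\nabla f(x_k,\omega_k)-\nabla f(x_k)$. Then
\[
e_k=(1-\rho_k)(e_{k-1}+u_k)+\rho_k\xi_k,
\qquad
\norm{u_k}\le L_fD\eta_{k-1}=\tfrac98L_fD\rho_k^{3/2}.
\]
The first summand of $e_k$ is a convex combination of $e_{k-1}$ and $\frac{1-\rho_k}{\rho_k}u_k$, with weights $1-\rho_k$ and $\rho_k$. Its squared norm is thus at most $(1-\rho_k)\norm{e_{k-1}}^2+\norm{u_k}^2/\rho_k$. Given $\omega_1,\ldots,\omega_{k-1}$, this summand is fixed, while $\xi_k$ has mean zero and variance at most $\sigma^2$. Hence
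\[
\bbE\norm{e_k}^2\le(1-\rho_k)\bbE\norm{e_{k-1}}^2+\rho_k^2\big(\tfrac98L_fD\big)^2+\rho_k^2\sigma^2
\le(1-\rho_k)\bbE\norm{e_{k-1}}^2+\rho_k\cdot\rho_kS^2 .
\]
Lemma~\ref{lem:avg} yields $\bbE\norm{e_k}^2\le2\rho_kS^2=8S^2/(k+7)^{2/3}\le9S^2/(k+8)^{2/3}$, where we used $\frac{k+8}{k+7}\le\frac98$. The claim follows by Jensen's inequality.
\end{proof}

\begin{theorem}[Penalized gap]\label{thm:gap}
For every $k\ge1$, we have $\bbE\Delta_k\le\varepsilon_k$.
\end{theorem}

\begin{proof}
Put $t=k+8$. By Lemma~\ref{lem:grad} and $t\ge4t^{1/3}$,
\[
D\,\bbE\norm{e_k}+\tfrac12\eta_kL_kD^2
\le\frac{3\sigma D+\frac{27}{8}L_fD^2}{t^{1/3}}+\frac{9L_fD^2}{2t}+\frac{9D^2\norm{A}^2}{2\beta_0t^{1/2}}
\le\frac{\varepsilon_k}{2}.
\]
Take expectations in Lemma~\ref{lem:step}, and apply Lemma~\ref{lem:avg} with $\theta_k=\eta_k$ and $b_k=\varepsilon_k/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lip}}

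Let $r=\norm{Ax_{k+1}-p_k}$. Then
\[
g(Ax_{k+1})\le g(p_k)+L_gr\le g(p_k)+\frac{r^2}{2\beta_k}+\frac{\beta_kL_g^2}{2}.
\]
So $F(x_{k+1})-F^\star\le\Delta_k+\beta_kL_g^2/2$. Take expectations and use Theorem~\ref{thm:gap}.\qed

\subsection{Proof of Theorem~\ref{thm:ind}}

Here $F^\star=f^\star$. Let $r=\dist(Ax_{k+1},\K)$. Then
\[
-\norm{y^\star}\,r\;\le\;f(x_{k+1})-f^\star\;\le\;\Delta_k-\frac{r^2}{2\beta_k}.
\]
The left inequality is \eqref{eqn:dual} with $p$ the projection of $Ax_{k+1}$ onto $\K$. The right one holds because $p_k\in\K$. Taking expectations and using Theorem~\ref{thm:gap} gives the first two claims. For $m=\bbE r$, it also gives $m^2\le\bbE r^2\le2\beta_k(\varepsilon_k+\norm{y^\star}m)$. Therefore
\[
m\le\beta_k\norm{y^\star}+\sqrt{\beta_k^2\norm{y^\star}^2+2\beta_k\varepsilon_k}\le2\beta_k\norm{y^\star}+\sqrt{2\beta_k\varepsilon_k},
\]
which is the third claim.\qed

\section{Inexact Oracle with Additive Error}\label{sec:inexact}

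Following \cite{LYFC}, suppose that $s_k\in\X$ minimizes $\ip{v_k}{\cdot}$ only up to an error $\frac\delta2\eta_kL_kD^2$, with $\delta\ge0$. In the proof of Lemma~\ref{lem:step}, this quantity replaces $0$ as the bound on $\ip{v_k}{s_k-x^\star}$. It is therefore added to $b_k$ in the proof of Theorem~\ref{thm:gap}. Lemma~\ref{lem:avg} still applies, because $k\eta_kL_k$ is nondecreasing. Hence all bounds stated in terms of $\varepsilon_k$ hold with $\varepsilon_k+\delta\eta_kL_kD^2$ in its place.

\section{The Printed Constant}\label{sec:constant}

Let $C'$ be the constant printed in \cite{LYFC}, that is, \eqref{eqn:C} with $\beta_0\norm{A}^2$ in place of $\norm{A}^2/\beta_0$.

\textbf{The printed bounds hold for $\beta_0\ge0.28$.} It suffices to check $\varepsilon_k\le9^{1/3}C'/(k+8)^{1/3}$. Only the term with $\norm{A}^2$ is in question, and it requires $9/\beta_0\le\frac{81}{2}\beta_0\cdot9^{1/3}(k+8)^{1/6}$. Since $9^{1/3}(k+8)^{1/6}\ge3$, this holds whenever $\beta_0^2\ge2/27$. This range includes the values $\beta_0=1$ and $\beta_0=10$ used for the experiments reported in \cite{LYFC}.

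\textbf{They fail for small $\beta_0$.} Take $\X=[-1,1]$, $f(\cdot,\omega)\equiv0$, $A=1$ and $x_1=1$. Then $D=2$, $L_f=\sigma=0$ and $C'=162\beta_0$. For both choices of $g$ below we have $p_1<1$, so $v_1>0$ and $x_2=s_1=-1$.
\begin{itemize}
\item For $g=|\cdot|$, we have $F(x_2)-F^\star=1$. The printed bound at $k=1$ is $162\beta_0+\beta_0/6$.
\item For the indicator of $\K=\{0\}$, we have $y^\star=0$ and $\dist(Ax_2,\K)=1$. The printed bound at $k=1$ is $2\sqrt{2\cdot9^{1/3}C'\beta_0}\,/\,9^{5/12}=12\sqrt3\,\beta_0$.
\end{itemize}
Both bounds are below $1$ when $\beta_0=1/200$. With the constant \eqref{eqn:C}, Theorems~\ref{thm:lip} and~\ref{thm:ind} hold for every $\beta_0>0$.

\end{document}
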